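# When does the minimum description length find two groups? A sharp threshold for strongly assortative networks of logarithmic degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The groups of a network, and their number, are often inferred by minimizing the description length of the microcanonical degree-corrected stochastic block model with a hyperprior on degree histograms. We study the global minimum, over all partitions and hierarchies, for networks with two planted groups, matching degree distributions, degrees $k_i$ of order $\ln N$, and a fraction $p<1/2$ of edges between the groups. Let $\rho=2\sqrt{p(1-p)}$, and suppose that $\sum_i\rho^{k_i}$ is polynomially smaller than $\sqrt N$. Then the minimum has exactly two groups if $\sum_i\rho^{4k_i}$ is polynomially small, and has spurious groups if this sum is polynomially large. For the Poisson model with mean degree $\alpha\ln N$ and $p\le0.08$, this gives a sharp threshold at $\alpha=1/(1-\rho^4)$, strictly between the thresholds for connectivity and exact recovery. For larger $p$ we prove overfitting below the same value, and consistency above less than twice that value.

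## I. Introduction

Nonparametric inference of the stochastic block model (SBM) promises to determine the number of groups of a network without tuning. In the formulation of Peixoto [1], every parameter has a prior, and maximizing the posterior amounts to finding the minimum description length (MDL). Ref. [1] argues that maximization is conservative: it risks underfitting, and should succeed when the model is well specified and the data are plentiful. It does not say how much data is needed.

Consistency theorems in the literature concern other criteria. Some add penalties at least linear in the number of nodes [2,3]. Others sum the likelihood over partitions, which works above a large logarithmic degree in the degree-corrected model [4], and at any diverging degree in the ordinary one [5]. The analyses in Refs. [1,6] identify resolution limits, which are a form of underfitting.

Here we analyze the criterion of Ref. [1] itself, with no bound on the number of groups. We show that it can *overfit* networks drawn from its own model, even when they are connected and almost every node can be classified correctly. Provided that few nodes are ambiguous, we also locate the point where this stops.

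The mechanism is simple. A node of degree $k$ has most of its neighbors in the wrong group with probability about $\rho^k$. Optimization moves these nodes, so nodes of degree $k$ look more assortative than they are, by about $\rho^k$. The bias of hard classification is classical [7], but here it depends on the degree, and the degree hyperprior makes it cheap to divide a group by degree. Separating the $N_k$ nodes of degree $k$ saves about $N_k\rho^{2k}$ nats. It costs about $\sqrt{N_k}$ nats, by the Hardy–Ramanujan formula. The division therefore pays when $N_k\rho^{4k}\gg1$. Most of the work lies in showing that no other partition does better.

The paper is organized as follows. Sec. II defines the model, and Sec. III states the results. Sec. IV treats partitions into two groups. Secs. V and VI prove overfitting and consistency, and Sec. VII is a discussion.

## II. The description length

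A *configuration* is a pairing of the $2E$ half-edges of a network with $N$ nodes. For a partition $b$ into $B$ groups, let $n_r$ be the size of group $r$, and $\eta^r_k$ its number of nodes of degree $k$. Let $e_{rs}$ count the edges between $r$ and $s$, twice if $r=s$, and let $e_r=\sum_se_{rs}$ be the *volume* of $r$. The number of configurations with these counts is
$$\Omega(e)=\frac{\prod_re_r!}{\prod_{r<s}e_{rs}!\prod_re_{rr}!!}.$$
Up to a term independent of $b$, the description length of Ref. [1] is $\Sigma(b)=-\ln[F(b)\Pi(b)]$, where
$$F(b)=\frac{\prod_{r,k}\eta_k^r!}{\Omega(e)},\qquad \Pi(b)=P(e|B)\binom{N-1}{B-1}^{-1}\prod_r\frac1{q(e_r,n_r)}.\tag{1}$$
Here $q(m,n)$ counts the partitions of the integer $m$ into at most $n$ parts. The factor $P(e|B)$ is either the flat prior, or the nested prior maximized over the upper levels. In both cases:

- it is invariant under relabeling, and $\sum_eP(e|B)\le1$;
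- $P(e|2)$ is a constant of order $E^{-2}$, and $P(e|4)\ge E^{-O(1)}$;
- $P(e|B)=O(E^{-2})$ for every $B\ge2$, because the top level distributes $E$ edges uniformly over at least three cells.

With $\kappa=\pi\sqrt{2/3}$, we always have $q(m,n)\le e^{\kappa\sqrt m}$. If $m\to\infty$ and $n/(\sqrt m\ln m)\to\infty$, then [8,9]
$$\ln q(m,n)=\kappa\sqrt m-\ln(4\sqrt3\,m)+o(1).\tag{2}$$
If $e'$ belongs to a refinement of $b$, comparing factorials gives
$$\Omega(e')\le\Omega(e)\le\Omega(e')\,\prod_re_r!\Big/\prod_re'_r!.\tag{3}$$
Finally, if $I(b)$ is the mutual information of the joint distribution $e_{rs}/2E$, Stirling's formula gives
$$\ln\Omega(e)=\ln(2E-1)!!-E\,I(b)+O(B^2\ln E).\tag{4}$$

## III. When is the number of groups correct?

Fix $p\in(0,1/2)$ and a small $a>0$. We write $\ell=\ln N$, "polylog" for $\ell^{O(1)}$, and "w.h.p." for "with probability tending to one".

The *planted ensemble* has labels $\sigma_i=\pm1$ and degrees $k_i\le\ell/a$. The *class* $V_k$ consists of the $N_k$ nodes of degree $k$, of which $N_k^\pm$ have label $\pm$. We assume that
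$$|N_k^+-N_k^-|\le\ell^2\sqrt{N_k}\quad\text{for all }k,\qquad|e_{+-}-pE|\le\ell^2\sqrt N.\tag{5}$$
The configuration is uniform given these data. Define
$$\rho=2\sqrt{p(1-p)},\qquad Z_m=\sum_i\rho^{mk_i}.$$

**Theorem 1.** *W.h.p. the following hold for every global minimizer of $\Sigma$.*

*(i) Suppose that some $k\ge a\ell$ has $N_k\rho^{4k}\ge N^a$ and $\rho^k\ge N^{a-1}Z_1$. Then the minimizer has at least three groups, and at least $N^{a/2}$ nodes lie outside any two of them.*

*(ii) Suppose that $Z_4\le N^{-a}$ and $Z_1\le N^{1/2-a}$. Then the minimizer has exactly two groups, and misclassifies at most $N^{a/100}Z_1$ nodes.*

If all degrees are at least $a\ell$ and $Z_1\le N^{1/2-a}$, the two parts are complementary on the polynomial scale. Indeed, $Z_4\ge N^a$ then gives a $k$ with $N_k\rho^{4k}\ge N^{a/2}$, and hence $\rho^k\ge N^{-1/4}$, so (i) applies with $a/2$.

The *Poisson model* has two groups of $N/2$ nodes. Edge multiplicities are independent and Poisson, with mean $2d(1-p)/N$ inside a group (halved for loops) and $2dp/N$ between groups.

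**Theorem 2.** *In the Poisson model with $d=\alpha\ln N$ and fixed $\alpha>0$, w.h.p. the MDL partition has at least three groups if $\alpha<1/(1-\rho^4)$, and exactly two if*
$$\alpha>\max\left\{\frac1{1-\rho^4},\frac1{2(1-\rho)}\right\}.$$
*The bounds coincide when $\rho+\rho^2+\rho^3\le1$, that is, for $p\le0.0803\ldots$ Their ratio is always less than two.*

For comparison, connectivity occurs at $\alpha=1$, and exact recovery at $\alpha=1/(1-\rho)$ [10,11].

*Proof, given Theorem 1.* Conditioned on its degrees and on $e_{+-}$, the Poisson model is microcanonical [1]. Its maximum degree is w.h.p. $O(\ell)$. Two degrees share only one edge variable, of mean $O(\ell/N)$, so $\operatorname{Var}N_k^\pm=O(\ell\,\mathbb EN_k^\pm)$. Chebyshev's inequality then gives (5).

Markov's inequality gives $Z_m\le N^{1-\alpha(1-\rho^m)+o(1)}$, which proves the second claim. For the first, take $k=\lfloor\rho^4d\rfloor$. Then $N_k\rho^{4k}=N^{1-\alpha(1-\rho^4)+o(1)}$, and the other condition in (i) holds because $\rho^4\ln(1/\rho)<1-\rho$. ∎

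## IV. Partitions into two groups

Both parts of Theorem 1 imply $Z_1\le N^{1-a}$. Hence all but $o(N)$ nodes have degree of order $\ell$, and $E\asymp N\ell$.

We set $J=\ln[(1-p)/p]$ and $\zeta=a/100$. We choose $\epsilon>0$ sufficiently small in terms of $p$ and $a$, and then $\delta>0$ sufficiently small in terms of $p,a,\epsilon$. The positive constants $c,C$ may depend on all of these.

Let $y_v$ be the number of half-edges of $v$ whose partner has $\sigma=+$, and let $\Delta_v=2y_v-k_v$. A node is *weak* if $k_v\le\sqrt\epsilon\,\ell$ or $\sigma_v\Delta_v\le\epsilon\ell$, and $U$ is the set of weak nodes. A class is *rare* if $N_k\le N^\delta$.

For a given $k$, let $f_+$ and $f_-$ be the binomial distributions with parameters $(k,1-p)$ and $(k,p)$, and put
$$\bar f=\frac{f_++f_-}2,\qquad T(y)=\frac{f_+(y)+f_-(y)}{\max_\pm f_\pm(y)}=1+e^{-J|2y-k|}.$$
Let $N_{k,y}$ count the nodes of $V_k$ with $y_v=y$. The following facts are proved in Appendix A, and assumed from now on.

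**Lemma 1.** *W.h.p.:*

*(a) $|U|\le N^\zeta Z_1$, even if the margin $\epsilon\ell$ is doubled. For $k>\sqrt\epsilon\,\ell$, we have $|U\cap V_k|\le N^{-\epsilon}N_k$.*

*(b) Every node has $O(1)$ edges to $U$, and $O(1)$ edges to classes with $N_k\le N^{1-a/2}$. If $Z_1\le N^{1/2-a}$, no edge has both ends in $U$.*

*(c) Every set of $n$ nodes spans $o(\ell n)$ edges if $n=o(N)$, and $O(n)$ edges if $n\le N^{1-a/2}$.*

*(d) At most $\ell^4N_kN_{k'}/N$ edges join $V_k$ to $V_{k'}$, and at most $N^{\zeta-1}Z_1N_k$ join $V_k$ to $U$.*

*(e) The number of edges between any two sets of nodes is within $o(E)$ of its mean.*

*(f) For classes that are not rare, $|N_{k,y}-N_k\bar f(y)|\le\mathrm{polylog}\sqrt{N_k}$ and $N_{k,y}\le1.01N_k\bar f(y)+\ell^2$. Summed over these classes,*
$$\sum_{k,y}N_{k,y}\ln_+\frac{N_{k,y}}{1.1N_k\bar f(y)}\le\ell^{1.1}.$$

**Lemma 2.** *Suppose that $F(b)\ge F(\sigma)e^{-o(E)}$ and $\sum_r(e_r/E)^{2/3}=O(1)$. Then $\sigma$ is constant on every group of $b$, after removing $o(N)$ nodes.*

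*Proof.* Merge all groups with $e_r<\beta E$. By (3) and the second hypothesis, this changes $\ln\Omega/E$ by an amount that vanishes with $\beta$. Also $\prod\eta_k^r!\le\prod N_k!\le2^N\prod N_k^\pm!$. Letting $\beta\to0$ slowly, (4) gives $I(b)\ge I(\sigma)-o(1)$ for the merged partition.

Let $x_r$ be the fraction of the volume of $r$ with $\sigma=+$, and let $H$ be the binary entropy. Lemma 1(e) and data processing give
$$I(b)\le\ln2-\sum_r\frac{e_r}{2E}H\big(p+(1-2p)x_r\big)+o(1).$$
Since $I(\sigma)=\ln2-H(p)+o(1)$, all but $o(E)$ of the volume has $\min(x_r,1-x_r)=o(1)$. ∎

Suppose now that $b$ has two *main* groups, called $\pm$. The other groups are *extra*, and $S$ is the set of their nodes. For an extra group, let $e_{rS}$ count its half-edges with partner in $S$, and define
$$W_r=\frac{e_r!}{e_{r+}!\,e_{r-}!\,e_{rS}!},\qquad F_0(b)=F(b)\prod_{r\subset S}W_r.$$
If $e^S$ is the matrix of counts among the extra groups, then
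$$F_0(b)=\frac{\prod_{r,k}\eta_k^r!}{\Omega(e^S)}\,\Gamma,\qquad\Gamma=\frac{e_{++}!!\,e_{--}!!\,e_{+-}!}{e_+!\,e_-!}.\tag{6}$$

The next lemma is a local improvement argument of the kind used for exact recovery [10,11].

**Lemma 3.** *Suppose that $b=\sigma$ outside $o(N)$ nodes. Let $M$ be the set of mislabeled main nodes that are not weak, and let $b^M$ be obtained by correcting them. Let $x$ count the edges between $S$ and all mislabeled main nodes. Then*
$$\ln\frac{F_0(b^M)}{F_0(b)}\ge\frac{J\epsilon}2\ell|M|-Cx-C|S|.$$
*The last term can be omitted if every non-rare class is either contained in $S$ or meets it in at most $N_k/\ell$ nodes.*

*Proof.* While nodes are moved, $e_{+-}/e_\pm=p+o(1)$ and $e_+/e_-=1+o(1)$. So $\ln\Gamma$ gains $J$ for each edge removed from the cut, with a total error $o(\ell|M|)$. The number removed is $\sum_{v\in M}\sigma_v\Delta_v\ge\epsilon\ell|M|$, up to a constant times the number of edges from $M$ to $M\cup U\cup S$. By Lemma 1(b,c), the latter is at most $o(\ell|M|)+x$.

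It remains to bound the loss in $\ln(\eta_k^+!\eta_k^-!)$. In a rare class it is at most $\delta\ell$ per node moved. In any other class it is $O(1)$ per node, unless $S\cup M$ contains a tenth of the class. In that case it is at most $N_k\ln2=O(|(S\cup M)\cap V_k|)$. ∎

Let $\hat\tau$ minimize $\Sigma$ among partitions with at most two groups. Since $\Pi(\sigma)=e^{-O(\sqrt E)}$, Lemma 2 applies to $\hat\tau$. By (2), correcting $M$ changes $\ln\Pi$ by $o(1+|M|)$. Lemma 3 therefore forces $M=\emptyset$, so that up to a global sign
$$\hat\tau=\sigma\quad\text{outside }U.\tag{7}$$

## V. Overfitting below the threshold

We prove Theorem 1(i). Let $k$ be as in the statement, and note that $\rho^k\ge N^{-1/4}$. By (7) and Lemma 1(a), the partition $\hat\tau$ has
$$e_{+-}/e_\pm=p+O(\rho^kN^{-a/2}),\qquad\eta_k^+/\eta_k^-=1+o(1).$$
If a node of $V_k$ had most of its edges in the cut, moving it would multiply $F\Pi$ by at least $e^J(1-o(1))$. So no such node exists. The number of half-edges of $V_k$ in the cut is thus at most $\sum_{v\in V_k}\min(y_v,k-y_v)$, plus the number with partner in $U$. Stirling's formula gives
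$$\sum_y\bar f(y)\min(y,k-y)=pk-\sum_yf_-(y)(2y-k)_+\le pk-c\rho^k/\sqrt k.$$
By Lemma 1(d,f), the fraction of half-edges of $V_k$ in the cut is therefore at most $p-\rho^k/\mathrm{polylog}$.

Now divide each group of $\hat\tau$ into its parts inside and outside $V_k$. This leaves $\prod\eta_k^r!$ unchanged. The increase in $I$ is at least the information that the new label of one endpoint carries about the old label of the other, given its own old label. By Pinsker's inequality and (4),
$$\Delta\ln F\ge N_k\rho^{2k}/\mathrm{polylog}\ge N^{a/2}\sqrt{N_k}/\mathrm{polylog}.$$
Meanwhile $\ln\Pi$ decreases by only $O(\sqrt{\ell N_k}+\ell)$. This partition therefore beats every partition with at most two groups, by at least $N^a/\mathrm{polylog}$.

Suppose finally that a minimizer had fewer than $N^{a/2}$ nodes outside two of its groups. Merging these nodes into one of the two lowers $\ln F$ by $O(\ell^2N^{a/2})$, by (3). Lemma 2 shows that both resulting groups are large, so by (2) the loss in $\ln\Pi$ is smaller still. This contradicts the gain just found. ∎

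## VI. Consistency above the threshold

We prove Theorem 1(ii). Since $Z_4\le N^{-a}$, every degree now exceeds $\sqrt\epsilon\,\ell$. By Lemma 1(a), rare classes contain no weak nodes. In view of (7), it suffices to obtain a contradiction from a minimizer $b$ with $B\ge3$. Its main groups will be the two of largest volume.

### A. The extra groups contain few nodes

We use a variant of the no-hypercompression inequality [12]. Let $\omega$ be fixed nonnegative weights on the statistics $(B,\eta,e)$, of total at most one. Then w.h.p.
$$\sum_{b'}F(b')\omega(b')\le F(\sigma)\exp(N^{1/2-a/2}).\tag{8}$$
To see this, let $\sigma$ be uniform given the counts $N_k^\pm$, which by symmetry changes nothing. A configuration together with $\sigma$ then has probability $F(\sigma)/\prod_kN_k!$. The sum of $F\omega/\prod_kN_k!$ over all configurations and partitions is at most one. By (7), $\sigma$ lies w.h.p. within Hamming distance $N^\zeta Z_1$ of $\pm\hat\tau$. Restricted to this event, $\sum_{b'}F\omega/F(\sigma)$ has mean at most the size of the two Hamming balls. Markov's inequality gives (8).

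Taking $\omega=\Pi/N$ and summing over the $B!$ relabelings of $b$, we get $B!\le e^{O(\sqrt E)}$. Hence $B\le N^{0.51}$.

Call an extra group *small* if $n_r<\ell^{1.4}$, and *big* otherwise. Define the penalty
$$L=\sum_{r\text{ small}}\frac\ell{10}+\sum_{r\text{ big}}\kappa\sqrt{e_r},$$
so that $|S|=O(L^2)$. Define also the weight
$$\omega_S=P_S(e^S)\prod_{r\text{ small}}\frac{\ell^{-C}}{q(e_r,n_r)}\prod_{r\text{ big}}n_r^{-C\ell}.$$
Here $P_S$ is the marginal of $P(e|B)$ if $B\ge9$, and $\prod_{r\le s}[2(e_{rs}+1)^2]^{-1}$ otherwise. For large $C$, these weights sum to at most $1/2$ over all choices of:

- the number $B\ge3$, the matrix $e^S$, and the histograms of the extra groups;
- a bounded number of further integers in $[0,e_r]$ for each extra group;
- one further histogram of at most $n_r$ nodes for each big group.

For big groups, (2) applies and $\ell\ln n_r=o(\sqrt{e_r})$. Moreover, $\binom{N-1}{B-1}\ge(N-1)N^{0.48(B-2)}$. Using $P(e|B)\le P_S$ if $B\ge9$, and $P(e|B)=O(E^{-2})$ otherwise, we obtain
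$$\Pi(b)\le\frac{\omega_S\,e^{-(1-o(1))L}}{NE^2\,q(e_+,n_+)\,q(e_-,n_-)}.\tag{9}$$

Now apply (8) with $\omega=\omega_Se^{-C\ell^2}$, where the last factor pays for the statistics of the main groups. Let $b'$ differ from $b$ only by moves between the main groups. Since $\Sigma(b)\le\Sigma(\sigma)$,
$$\kappa(\sqrt{e_+}+\sqrt{e_-})+(1-o(1))L+\ln\frac{F(b')}{F(b)}\le2\kappa\sqrt E+2N^{1/2-a/2}.\tag{10}$$

With $b'=b$, this verifies the hypothesis of Lemma 2. So the groups fall into two sides, each of volume $E+o(E)$. Small groups have total volume $o(E)$, and the others satisfy $\sum_r\sqrt{e_r}\le(2+o(1))\sqrt E$. By strict concavity, one group holds almost all of each side. Thus $b=\sigma$ outside $o(N)$ nodes, up to a global sign. It follows that
$$\sqrt{e_+}+\sqrt{e_-}\ge2\sqrt E-o(L)-O(\ell|M|/\sqrt E)-\mathrm{polylog}.$$

If $|M|=O(|S|)$, the term with $M$ is also $o(L)$. Otherwise take $b'=b^M$. Since $1\le W_r\le3^{e_r}$, Lemma 3 gives $\ln[F(b')/F(b)]\ge c\ell|M|$, which absorbs that term. In both cases (10) yields
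$$L=O(N^{1/2-a/2}),\qquad|S|=O(N^{1-a}).$$

### B. Comparison with a partition into two groups

Call a non-rare class *full* if $S$ contains more than $N_k/\ell$ of its nodes. Move the remaining nodes of all full classes out of the main groups, into two new extra groups according to their label. We count these as big. By (3), $F$ does not decrease.

From now on $b$ and $S$ refer to the new partition, while $\Pi(b)$, $\omega_S$ and $L$ keep their old values. We have $|S|\le N^{1-a/2}$ and $|S|=O(\ell L^2)$. Let $S_0$ be the part of $S$ in classes that are neither rare nor full.

For each extra group put $\theta_r=(e_{r+},e_{r-},e_{rS})/e_r$. The group is *normal*, of sign $+$ or $-$, if $\theta_r$ is within $\epsilon$ of $(1-p,p,0)$ or of $(p,1-p,0)$ in each coordinate. For the other groups, replace $\theta_r$ by $(1-2N^{-2\delta})\theta_r+N^{-2\delta}(1,1,0)$.

Let $D$ consist of the nodes of big groups in $S_0$, and the nodes of big non-normal groups in full classes. Call a quantity *negligible* if it is $o(L)+O(|D|/\sqrt\ell)$. Small groups contain $O(\ell^{0.4}L)$ nodes in total. Consequently, the following are negligible:

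- $O(\ell^{-1/2})$ per node of $S_0$, of $D$, or of a small group;
- $O(\ln\ell)$ per small group, and $O(\ell\ln n_r)$ per big group;
- $N^{a/5}|S|/\sqrt N$;
- any polylog, if a full class exists, since then $L\ge N^{\delta/3}$.

We write $\lesssim$ for an inequality up to negligible terms.

Edges inside $S$ are sparse. By Lemma 1(b), every node has $O(1)$ edges to $S\setminus S_0$. By Lemma 1(c), $S_0$ spans $O(|S_0|)$ edges. With $\lambda_r=e_{rS}/n_r$, this gives
$$\sum_{v\in S}(\lambda_{b_v}-C)_+\le C|S_0|.\tag{11}$$

Let $b^1$ equal $b$ on $S$, and $\sigma$ elsewhere. The *word* $w_v\in\{+,-,S\}^{k_v}$ of $v\in S$ lists where its partners lie under $b^1$. Let $\theta_r(w)$ be the probability of $w$ under independent letters. For a word with $j$ letters $S$, and $\Delta$ more letters $+$ than $-$, define
$$\chi(s,w)=e^{-J(-s\Delta-j)_+},\qquad s=\pm1.$$

Our competitor $\tau$ is built from $\sigma$ in two steps. First flip every $v\in S$ with $\sigma_v\Delta_v<0$, obtaining $\tau^1$. Then give the weak main nodes their labels in $b$.

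**Lemma 4.** *With $M$ and $x$ as in Lemma 3,*
$$\ln\frac{F(b)}{F(\tau)}\lesssim\ln\frac{F_0(b^1)}{F(\sigma)}+\sum_{v\in S}\ln[\theta_{b_v}(w_v)\chi(\sigma_v,w_v)]+3\delta\ell x-\frac{J\epsilon}2\ell|M|.\tag{12}$$

*Proof.* By the method of types, $1/W_r$ is at most $(e_r+1)^2$ times the probability, under the unmodified $\theta_r$, of the words of $r$ read in $b$. Modifying $\theta_r$ costs $O(\ell N^{-2\delta})$ per node of a non-normal group. This is negligible, since rare classes hold only $O(\ell N^\delta)$ nodes. Reading the words in $b^1$ changes $x$ letters, each at a cost of at most $2\delta\ell$. Lemma 3, without its last term, then replaces $F_0(b)$ by $F_0(b^M)$.

The passages from $b^1$ to $b^M$ and from $\tau^1$ to $\tau$ flip the same weak nodes, no two of which are adjacent. Perform them in parallel. The edge counts in the two processes always differ by $O(\ell|S|)$. So the changes in $\ln\Gamma$ differ by $O(\ell|S|/N)$ per flip, plus $O(1)$ per edge to $S$. The changes in $\ln\eta_k^\pm!$ differ by $O(|S\cap V_k|/N_k)$ per flip. By Lemma 1(a),
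$$\ln\frac{F_0(b^M)}{F_0(b^1)}\lesssim\ln\frac{F(\tau)}{F(\tau^1)}+Cx.$$

Finally, each flip from $\sigma$ to $\tau^1$ increases $\ln\Gamma$ by $J|\Delta_v|\ge-\ln\chi(\sigma_v,w_v)$, with error $\mathrm{polylog}/\sqrt N$. Unflipped nodes have $\chi=1$. The histogram factors lose at most $N^{-c}$ per flip in $S_0$. In a full class they lose $O(\ell^4)$ in total, by (5), because $\eta_k^+!\eta_k^-!$ is smallest at balance. ∎

### C. A first moment bound

The two-group partition has now been removed from the right side of (12), and we can take expectations.

Let $b'$ agree with $\sigma$ on its main nodes. For a main node $u$, let $j_u$ count its edges to extra groups, and $o_u$ its edges to the opposite main group. Put
$$U'=\{u:k_u-2o_u\le2\epsilon\ell\},\qquad j_0=\lceil2/a\rceil+1.$$
Let $x'$ be the sum of $j_u$ over main nodes with $u\in U'$ or $j_u\ge j_0$, and set
$$\Psi(b')=N^{4\delta x'}\,\mathbf 1\{|U'|\le\sqrt N\}.$$

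**Lemma 5.** *Fix the matrix $e^S$ and the histograms of the extra groups, which may be empty and have $n\le N^{1-a/2}$ nodes in total. For each extra group and degree, fix a probability distribution $\psi$ on pairs of a sign and a word. Summing over all $b'$ with these data,*
$$\mathbb E\sum_{b'}\frac{F_0(b')}{F(\sigma)}\Psi(b')\prod_{v\text{ extra}}\psi(\sigma_v,w_v)\le(1+n\ell/a)\exp(N^{5\delta-1/2}n).$$

*Proof.* Each configuration has probability $F(\sigma)/\prod N_k^\pm!$. Fix $b'$, the words of its extra nodes, and $e_{+-}$, which takes at most $1+n\ell/a$ values. These determine $e$. The number of configurations with these data is $\Omega(e)/\prod_rW_r$, which cancels the same factor in $F_0$.

We average $\Psi$ over those configurations. Condition on which main half-edges lead to the opposite main group, which determines $U'$. Any $j$ of the other main half-edges all lead to extra groups with probability at most $(Cn/N)^j$. Put $t=C\ell N^{4\delta}n/N\le N^{-a/4}$. Expanding over subsets of half-edges at each node bounds the average by
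$$(1+2t)^{\sqrt N}(1+2t^{j_0})^N\le\exp(N^{5\delta-1/2}n).$$

Summing over the words leaves
$$\sum_{b'}\frac{\prod\eta_k^r!}{\prod N_k^\pm!}\prod_{v\text{ extra}}\psi(\sigma_v),$$
where $\psi(\pm)$ are the marginals. Collect the $b'$ according to the number $i$ of nodes with $\sigma=+$ in each extra group and degree. The sum is at most $\prod_{r,k}\sum_i\binom{\eta_k^r}i\psi(+)^i\psi(-)^{\eta_k^r-i}=1$. ∎

Applying Lemma 5 to $b^1$ would be wasteful, because it sums over the labels of nodes that we can treat directly. Call $v\in S$ *free* if it has no edge to $S$. We *release* the following free nodes of big groups:

- those in full classes, which all move to one new extra group, called $0$;
- those in $S_0$ with no edge to a mislabeled main node, which move to the main group $\sigma_v$.

Let $R$ be the set of released nodes, and $b^2$ the partition obtained in this way from $b^1$. The words of the nodes that remain extra are unchanged, and so are the edge counts among their groups.

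For $b^2$, Lemma 1(a) gives $|U'|\le\sqrt N$. A weak main node with $j_u<j_0$ belongs to $U'$, and hence
$$x\le x'+j_0|M|.\tag{13}$$

For the group $0$, let $\nu_k(s,y)$ count its nodes of degree $k$ with $(\sigma_v,y_v)=(s,y)$. Take $\psi(s,w)$ proportional to $\nu_k(s,y)/\binom ky$ on words with $y$ letters $+$ and none equal to $S$. For the other groups take $\psi=\theta_r\chi h/z$, where $z$ normalizes and
$$h=\begin{cases}1&\text{for a small group,}\\ \mathbf 1\{s\Delta+j>\epsilon\ell\}&\text{for a big group and a rare class,}\\ \mathbf 1\{j\ge1\}&\text{for a big group and a full class,}\\ \mathbf 1\{j\ge1\}+N^{-\delta}&\text{otherwise.}\end{cases}$$
Every unreleased node has $h\ge1$, except for at most $x$ nodes with $h=N^{-\delta}$.

The inputs of Lemma 5 are determined by the data over which $\omega_S$ is summable. If a full class exists, there are $e^{\mathrm{polylog}}$ further choices. Markov's inequality, with a union bound weighted by $\omega_S$, shows that w.h.p. every such input satisfies
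$$\ln\frac{F_0(b^2)}{F(\sigma)}+\sum_v\ln\psi(\sigma_v,w_v)+4\delta\ell x'\lesssim-\ln\omega_S.\tag{14}$$
By (2) and (9), we also have $\ln[\Pi(b)/\Pi(\tau)]\lesssim\ln\omega_S-L+o(|M|)$.

We compute $F_0(b^1)/F_0(b^2)$ from (6). Adding a released node to its main group multiplies $F_0$ by
$$(1+O(1/\ell))\,\frac{N_k}2\,f_{\sigma_v}(y_v)\Big/\binom k{y_v}.$$
For a big group $r$ and a non-rare degree $k$, write $\eta=\eta_k^r$, and let $m$ count the unreleased nodes among these. Put
$$f_r(y)=\binom ky\theta_{r+}^y\theta_{r-}^{k-y},\qquad\phi=\sum_yf_r(y)=(1-\theta_{rS})^k.$$
Thus $\phi$ is the probability of being free under $\theta_r$.

Apply Stirling's formula to $\eta!/m!$ and to the histogram of group $0$, and combine (12)–(14). The terms with $x$, $x'$ and $M$ have a nonpositive sum, because $\delta$ is small. We arrive at
$$\ln\frac{F(b)\Pi(b)}{F(\tau)\Pi(\tau)}\lesssim-L+{\sum_v}'\ln z_v+\sum_{k\text{ not rare}}\Phi_k.\tag{15}$$
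The primed sum runs over the nodes of $S$ in small groups or rare classes. For a class that is not full,
$$\Phi_k=\sum_{r\text{ big}}\Big[m\ln\frac{\eta z}m-(\eta-m)+\sum_{v\in R\cap r\cap V_k}\ln\frac{\eta f_r(y_v)T(y_v)}{N_k\bar f(y_v)}\Big].\tag{16}$$
For a full class,
$$\Phi_k=\sum_{r\text{ big}}\Big[m\ln\frac{\eta z}m+\sum_{v\in R\cap r\cap V_k}\ln\frac{\eta f_r(y_v)\chi(\sigma_v,w_v)}{\nu_k(\sigma_v,y_v)}\Big].\tag{17}$$

### D. The contribution of each class

*Normalizations.* We have $\sum_s\chi(s,w)=1+t(w)$, with $t(w)=e^{-J(|\Delta|-j)_+}$. For any success probability, a binomial with $n$ trials gives mass $O(n^{-1/2})$ to each value in $[n/4,3n/4]$. So the mean of $t(w)$ given $j$ is $O((1+j)/\sqrt\ell)$.

Let $t_r$ be the mean of $t(w)$ under $\theta_r$, given $j\ge1$. Both $t_r$ and the unconditional mean are $O((1+\lambda_r)/\sqrt\ell)$. By (11), their sums over $D$ and over the small groups are negligible. For a normal group of sign $s$, the inequality $t(w)\le e^{-J(s\Delta-j)/2}$ gives the better bound
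$$t_r\le C(\rho+C\epsilon)^k\le\xi_k,\qquad\text{where }\xi_k=N^\zeta\rho^k.$$

For a big group and a rare class, $z\le1+\theta_r(j>\epsilon\ell)$. This is at most $1+1/N$ unless $\lambda_r\ge c\ell$, which by (11) concerns $O(|S_0|/\ell)$ nodes. The primed sum in (15) is therefore negligible.

*Classes that are not full.* Here $z\le(1+t_r)(1-\phi+2N^{-\delta})$, so
$$m\ln(\eta z/m)\le\eta(1-\phi+2N^{-\delta}+t_r)-m.$$
Since $T\le2$ and $\ln u\le u/e$, the term of a released node in (16) is at most
$$\frac{2.2}e\,\frac{\eta f_r(y_v)}{N_{k,y_v}}+\ln_+\frac{N_{k,y_v}}{1.1N_k\bar f(y_v)}.$$
For each group and degree, the first terms sum to at most $0.81\eta\phi$. The second terms total at most $\ell^{1.1}$ by Lemma 1(f), which is $o(L)$ whenever a big group exists. Hence
$$\sum_{k\text{ neither rare nor full}}\Phi_k\lesssim-0.19\sum_{v\in D\cap S_0}\phi_v.\tag{18}$$

*Full classes.* Let $s_+(y)$, $s_-(y)$ and $s_0(y)$ be the sums of $\eta f_r(y)/N_k$ over the big groups that are normal of sign $+$, normal of sign $-$, and not normal. Put
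$$s=s_++s_-+s_0,\qquad g=\max(s_+,s_-,s_0),\qquad\mu(y)=\frac{\nu_k(+,y)+\nu_k(-,y)}{N_k}.$$
Let $u_k=1-\sum_y\mu(y)$ be the unreleased fraction of the class. Now $z=(1-\phi)(1+t_r)$, and the log-sum inequality over the two signs turns (17) into
$$\Phi_k\le N_k\Theta_k+\sum_rm\,t_r,\qquad\Theta_k=\sum_y\Big[\mu\ln\frac{gT}\mu+\mu-s\Big].$$
The next lemma, proved in Appendix B, says that the gain is of second order in $\xi_k$. We write $\|\cdot\|$ for the $\ell^1$ norm.

**Lemma 6.** *We always have $\Theta_k\le-c\|s_0\|+N^{-c}$. If $u_k\le\ell^{-10}$, then*
$$\Theta_k\le-c\|s_0\|+C(\xi_k^2+\xi_ku_k)+\mathrm{polylog}/N_k.$$

Let $X_k$ count the nodes of $V_k$ that lie in small groups or have a neighbor in $S_0$. By Lemma 1(d),
$$N_ku_k\le X_k+\mathrm{polylog}\cdot N_k|S|/N,\qquad\sum_kX_k\le\mathrm{polylog}\,(|D|+L).$$
If $u_k>\ell^{-10}$, then $N_k\le2\ell^{10}X_k$, so the errors $N^{-c}N_k$ are negligible. The sum $\sum_kN_k\xi_ku_k$ is negligible too, because $\xi_k\le N^{-c}$ and $N^\zeta Z_1\le\sqrt N$. This sum also bounds $\sum m\,t_r$ over the normal groups.

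The remaining term is the one that determines the threshold. By the Cauchy–Schwarz inequality,
$$\sum_{k\text{ full}}N_k\xi_k^2\le N^{2\zeta}\sqrt{|S|\,Z_4}=o(L).$$
Since $N_k\|s_0\|=\sum_{v\in D\cap V_k}\phi_v$, combining these bounds with (15) and (18) gives
$$\ln\frac{F(b)\Pi(b)}{F(\tau)\Pi(\tau)}\le-(1-o(1))L-c\sum_{v\in D}\phi_v+O(|D|/\sqrt\ell).$$

If $|D|\le\ell^{0.4}L$, the last term is $o(L)$. Otherwise $|S_0|=O(|D|)$, so by (11) half the nodes of $D$ have $\lambda_{b_v}=O(1)$, and hence $\phi_v\ge c$. In both cases the right side is negative. Thus $\tau$ has a shorter description than the minimizer, which is the required contradiction. ∎

## VII. Discussion

The description length protects against finding structure in pure noise. It need not protect against subdividing real structure, because optimizing the labels creates regularities that the model can then describe. For two groups at logarithmic degree, with $Z_1\le N^{1/2-a}$, we have found when this happens.

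Three sums play different roles. The sum $Z_1$ measures the number of ambiguous nodes. The sum $Z_2$ measures the compression available from the bias they cause. The sum $Z_4$ decides whether that compression pays for a new degree histogram. Its exponent comes from the square-root cost of the integer-partition hyperprior, so this threshold belongs to the method and not to the data. In particular, the criterion can count the groups correctly well before exact recovery is possible.

Our results concern the global minimum and two symmetric groups. For the Poisson model with $p>0.0803\ldots$, we do not decide the interval
$$\frac1{1-\rho^4}\le\alpha\le\frac1{2(1-\rho)}.$$
There the hyperprior alone no longer rules out divisions of the bulk of a group, and the argument of Sec. VI A stops.

## Appendix A: Typical configurations

We prove Lemma 1 from two properties of the planted ensemble. First, any $m\le cE$ specified pairs of half-edges are all joined with probability at most $(C/E)^m$. Second, the partner signs within each planted group form a uniformly random arrangement. So any polylog of them are independent and disagree with their own sign with probability $p$, up to a factor $1+O(N^{-1/3})$.

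Since $(1-p)e^{-J/2}+pe^{J/2}=\rho$, Chernoff's bound gives
$$\Pr(\sigma_v\Delta_v\le2\epsilon\ell)\le2N^{J\epsilon}\rho^{k_v}.$$
For small $\epsilon$, a node is thus weak with probability at most $N^{\zeta/2}\rho^{k_v}$, even with the doubled margin. If $k_v>\sqrt\epsilon\,\ell$, this probability is also at most $N^{-2\epsilon}$. Fixing boundedly many edges changes these bounds by constant factors. Markov's inequality now gives (a) and (d).

The expected number of edges inside $U$ is at most $\mathrm{polylog}\cdot N^{\zeta-1}(Z_1^2+Z_1)$. A given node has $m$ edges to either of the sets in (b) with probability at most $N^{-cm}$, for fixed $m$. A union bound proves (b).

The expected number of $n$-sets spanning at least $m$ edges is at most
$$(eN/n)^n\big(C\ell n^2/(Nm)\big)^m.$$
Taking $m$ to be a small multiple of $\ell n$, or a large multiple of $n$, proves (c).

A transposition of half-edges changes an edge count by $O(1)$. Azuma's inequality bounds the probability of a deviation $tE$ by $2e^{-ct^2E}$. There are $4^N=e^{o(E)}$ pairs of sets, which proves (e).

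The partner signs are independent variables conditioned on their two totals, an event of probability $N^{-O(1)}$. Bernstein's inequality and (5) therefore give the first two bounds in (f). In the last sum, terms with $N_k\bar f(y)>\ell^3$ then vanish. Terms with $N_k\bar f(y)<\ell^{-3}$ vanish w.h.p. by Markov's inequality.

Each remaining term is at most $C(N_{k,y}-\mathbb EN_{k,y})^2/\mathbb EN_{k,y}$, which has mean $O(1)$. Since $N_k>N^\delta$, these values of $y$ lie in binomial tails where consecutive ratios are bounded away from one. There are thus $O(\ln\ell)$ of them per degree. The total mean is $O(\ell\ln\ell)$, which proves (f). ∎

## Appendix B: The gain within one class

We prove Lemma 6, dropping the index $k$. Define
$$\Lambda(y)=(s-gT)_++(\sqrt{gT}-\sqrt\mu)^2\ge\tfrac12(\sqrt s-\sqrt\mu)_+^2,$$
and let $\Lambda=\sum_y\Lambda(y)=O(1)$. The inequality $\ln t\le2(\sq{t}-1)$, with $\sq t$ denoting $\sqrt t$, gives
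$$\Theta\le\sum_y(gT-s)_+-\Lambda.$$

Let $\gamma(y)=|(T-1)s_+-s_-|$ for $y\ge k/2$, with the signs exchanged for $y<k/2$. Let $Y$ be the set where $s_0>\max(s_+,s_-)$. Outside $Y$ we have $gT-s\le\gamma-s_0$. On $Y$ we have $gT-s\le(T-1)s_0$, whose sum is $O(\|s_0\|/\sqrt\ell)$ by the binomial bound of Sec. VI D. Thus
$$\Theta\le\|\gamma\|+o(\|s_0\|)-\Lambda.\tag{B1}$$

*The normal groups.* The function $s_+$ is a mixture of binomials with parameters $1-p+\vartheta$, where $|\vartheta|\le C\epsilon$. Let $A_0$ be its mass minus $1/2$, and let $A_1,A_2$ be the first two unnormalized moments of $\vartheta$.

The quantities $1,\vartheta,\vartheta^2$ have bounded unbiased estimators, built from $y/k$ and $y(y-1)/[k(k-1)]$. Every normal component has a fraction at most $\xi$ of its mass on the wrong side of $k/2$. Restricting the estimators to $y>k/2$ therefore gives
$$|A_i|\le C(\|s_++s_--\bar f\|+\xi).$$
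By Taylor's formula in $\vartheta$,
$$|s_+-f_+/2|\le C\ell^2e^{C\epsilon k}f_+\sum_i|A_i|.$$
The same holds for $s_-$. Moreover,
$$\gamma\le\sum_\pm\min(1,f_\mp/f_\pm)\,|s_\pm-f_\pm/2|,\qquad\sum_y\min(f_+,f_-)\le\rho^k.$$
Hence $\|\gamma\|\le C\xi(\|s_++s_--\bar f\|+\xi)$, and in particular $\|\gamma\|\le C\xi\le N^{-c}$.

Put $\beta=\mathrm{polylog}/\sqrt{N_k}$. We have
$$\|s-gT\|\le\Lambda+\|\gamma\|+\|s_0\|,\qquad\|gT-\mu\|\le C\sqrt\Lambda,\qquad\|\mu-\bar f\|\le u+\beta,$$
the last by Lemma 1(f). Therefore
$$\max_i|A_i|+\|\gamma\|/\xi\le C\big(\|s_0\|+\sqrt\Lambda+\xi+u+\beta\big).\tag{B2}$$

*The other groups.* A non-normal group either has $\theta_{rS}\ge\epsilon/5$, and so $\phi\le N^{-c}$, or has a binomial parameter at distance at least $\epsilon/3$ from both $p$ and $1-p$. So all but $N^{-c}$ of the mass of $s_0$ lies on a set where $\mu$ has mass at most $N^{-c}$. Since $\Lambda(y)\ge s/4-\mu/2$, we get
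$$\|s_0\|\le4\Lambda+N^{-c}.$$
With (B1), this gives $\Theta\le N^{-c}-\Lambda/2-c\|s_0\|$. That proves the first claim, and also the second when $\Lambda\ge\ell^{-10}$.

Suppose finally that $\Lambda,u\le\ell^{-10}$. Then (B2) gives $A_i=O(\ell^{-5})$. The logarithm of a binomial probability has first and second derivatives $O(\ell)$ in $\vartheta$. Jensen's inequality therefore yields $s_\pm\ge(1-o(1))f_\pm/2$ for every $y$.

On $Y$ this implies $s\ge1.49\bar f$. By Lemma 1(f), $\mu\le0.7s+\ell^2/N_k$ there, and so $\Lambda(y)\ge cs_0-C\ell^2/N_k$. Outside $Y$ we have $\Lambda(y)\ge s_0-\gamma$. Summing,
$$\|s_0\|\le C(\Lambda+\|\gamma\|+\beta^2).$$
Inserted in (B1), this gives
$$\Theta\le C\|\gamma\|+C\beta^2-\Lambda/2-c\|s_0\|.$$
The second claim follows from (B2) and $C\xi\sqrt\Lambda-\Lambda/2=O(\xi^2)$. ∎
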